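# A Perceptron Proof of the $1/5$ Approximation Theorem for Common-Kernel Bimatrix Games

Claude

*Autonomous unpublished manuscript*

Midpoint Cancellation, an $O(m^3)$-Operation Solver, and Two-Identity Saddle Bounds

**Abstract**

We study the symmetric bimatrix games with payoffs

$$R=\frac{J+2T-T^{\mathsf T}}{3},\qquad C=R^{\mathsf T},$$

where $T\in[0,1]^{m\times m}$ is rational and $J$ is the all-ones matrix. Gondauri proved that, at this payoff scale, a rational symmetric $1/5$-approximate Nash equilibrium can be computed in polynomial time. His proof solves an auxiliary zero-sum game exactly and chooses between its two optimal strategies. We prove the guarantee without the minimax theorem, linear programming, or a case distinction. A perceptron iteration stops after at most $1296m$ updates and $O(m^3)$ arithmetic operations. Its analysis consists of one cancellation and one expansion of a square, and it works for every fixed error above $1/6$. The cancellation comes from work of Soleymani, Jaillet, and Farina; we apply it to the iteration's own history instead of an optimal dual solution.

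Gondauri's theorem also bounds the regrets of the two optimal strategies by $v/3$ and $(1-v)/2$, where $v$ is the auxiliary value. We obtain these bounds from two one-line identities, so every assertion of the theorem is proved. This second part condenses the original argument. Since it concerns an exact saddle point, it still uses minimax and linear programming to supply one.

# 1 Introduction

A constant-error guarantee need not require an exact optimization step. When the structure of a game leaves a margin below the target error, a crude iteration may reach the target, and the margin itself may prove termination. This paper shows that common-kernel games have such a margin below $1/5$.

For a kernel $T\in[0,1]^{m\times m}$, put

$$D=2T-T^{\mathsf T},\qquad R=\frac{J+D}{3},\qquad G_T=(R,R^{\mathsf T}). \tag{1}$$

The main theorem of Gondauri [1, Theorem 5.4] makes two assertions for rational $T$.

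- **(A) The guarantee.** A rational symmetric $1/5$-approximate Nash equilibrium of $G_T$ can be computed in polynomial time.
- **(B) The saddle bounds.** The zero-sum game $D$ has value $v\in[0,1]$. Its optimal column and row strategies give symmetric profiles with regrets at most $v/3$ and $(1-v)/2$. Choosing between them at the threshold $v=3/5$ achieves (A).

We prove (A) from first principles, independently of (B). We then give a short proof of (B).

**Why a perceptron?** Individual payoffs of $G_T$ can fill all of $[0,1]$, but a strategy played against itself always earns between $1/3$ and $2/3$. Half the width of this window is $1/6$. The difference $1/5-1/6=1/30$ plays the role of the margin in the classical perceptron convergence proof.

**Contributions and scope.** The principal contribution is the proof of Theorem 4.2, which covers both correctness and bit complexity without invoking an external theorem. All results concern the payoff scale (1) and ordinary additive regret.

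| Result | Assumption | External tools | Output |
|---|---|---|---|
| Theorem 4.2 | rational $T$, fixed rational $\varepsilon>1/6$ | none | regret below $\varepsilon$ in $O(m^3)$ operations; in particular (A) |
| Corollary 4.3 | rational $T$ | linear programming | regret at most $1/6$ in polynomial time |
| Theorem 5.2 | rational $T$ | minimax, linear programming | all of (B) |

Section 2 identifies what is borrowed, and Section 3 sets notation. Sections 4 and 5 prove (A) and (B). Section 6 records limitations, and Section 7 concludes.

# 2 Related literature and the remaining gap

## 2.1 Auxiliary zero-sum games

Bosse, Byrka, and Markakis [4] built approximate equilibria from an auxiliary zero-sum game. Gondauri [1] introduced the class (1) and applied this approach to $D$. His proof passes through a regret identity and two branch lemmas, whose bounds meet at exactly $1/5$. That analysis leaves no room for error in solving the auxiliary game.

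For general symmetric games, Soleymani, Jaillet, and Farina [2] improved the $1/3+\delta$ guarantee of Kontogiannis and Spirakis [5] to $1-1/\sqrt2+\delta$. Li and Li [3] obtained approximately $0.30954+\delta$ for arbitrary bimatrix games. These constants all exceed $1/5$.

The opening step of [2] is nevertheless the closest antecedent of our proof. Their *saddle-gap game* pays $R_{ik}-R_{kj}$ when the pair $(i,j)$ meets the action $k$. Its value bounds the regret of an optimal column strategy [2, Lemma 4.1]. The proof of their Lemma 4.2 shows that twice this value is at most $a^{\mathsf T}Ra-b^{\mathsf T}Rb$, where $a$ and $b$ are the marginals of an optimal row strategy. Together with the self-payoff window above, this already gives $1/6$ on the class (1), by way of minimax and linear programming. We use the same pair inequalities and the same cancellation.

## 2.2 Perceptron methods and the novelty boundary

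Our iteration is Rosenblatt's perceptron [6] with negative coordinates reset to zero. Comparing linear growth in one direction with square-root growth of the norm is Novikoff's argument [7]. The reset, with the same norm estimate, appears in regret matching$^+$ [8], which descends from Blackwell's approachability method [9].

**Novelty statement.** Novikoff's proof assumes that a separating vector exists, and the argument of [2] takes its marginals from an optimal solution. Here the comparison vector is the empirical distribution of the indices that the iteration has already used, so no existence theorem is needed. We know of no earlier proof of (A) that avoids minimax and linear programming. We do not claim the cancellation or the perceptron estimate as new. Section 5 rests on the same inequalities as [1], arranged so that each optimality condition is used once.

| Route to (A) | minimax | exact LP solver | case split | error |
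|---|---|---|---|---|
| Gondauri [1] | ✓ | ✓ | ✓ | $1/5$ |
| Saddle-gap argument of [2], specialized to (1) | ✓ | ✓ | – | $1/6$ |
| Theorem 4.2 | – | – | – | any fixed $\varepsilon>1/6$ |

# 3 Definitions and computational framework

Let $\Delta$ be the set of probability vectors on $\{1,\dots,m\}$, and identify an action $i$ with the unit vector $e_i$. For a matrix $A$, write $A(p,q)=p^{\mathsf T}Aq$. The norm $\|\cdot\|$ is Euclidean, and $w^+$ is the coordinatewise positive part of $w$. By (1), every entry of $R$ lies in $[0,1]$.

At the profile $(z,z)$, either player gains

$$g(h,z)=R(h,z)-R(z,z)$$

by deviating to the action $h$. The *regret* is $\rho(z)=\max_h g(h,z)$. It is nonnegative, because the gains average to zero under $z$. The profile is an *$\varepsilon$-approximate Nash equilibrium* if $\rho(z)\le\varepsilon$.

**Computational model.** Inputs are rational and written in binary. It does not matter whether the game or its kernel is given, since (1) inverts to $T=2R+R^{\mathsf T}-J$.

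Two standard facts are used later; see [10]. Neither enters Lemma 4.1 or Theorem 4.2.

- **Minimax.** For every real $m\times m$ matrix $D$ there are a unique number $v$ and strategies $x,y\in\Delta$ such that
$$D(p,y)\le v\le D(x,q)\qquad\text{for all }p,q\in\Delta. \tag{2}$$
The number $v$ is the *value*, and any such $x$ and $y$ are *optimal* row and column strategies.
- **Linear programming.** A rational linear program with a finite optimum has a rational optimal solution, and one can be computed in polynomial time. In particular, rational $x,y,v$ satisfying (2) can be computed in polynomial time when $D$ is rational.

# 4 Approximation without a saddle point

## 4.1 The midpoint inequality

**Lemma 4.1** (Midpoint cancellation). *Let $T\in[0,1]^{m\times m}$, let $a,b\in\Delta$, and put $u=(a+b)/2$. Then $R(a,u)-R(u,b)\le 1/6$.*

*Proof.* The two terms $R(a,b)/2$ cancel, and $R(z,z)=(1+T(z,z))/3$ for every $z\in\Delta$. Hence

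$$R(a,u)-R(u,b)=\frac{R(a,a)-R(b,b)}{2}=\frac{T(a,a)-T(b,b)}{6}\le\frac16. \qquad\square$$

## 4.2 The perceptron and the $1/5$ theorem

Fix a target error $\varepsilon$. For each pair of actions $(i,j)$, define $c^{ij}\in\mathbb R^m$ by

$$c^{ij}_k=\varepsilon+R_{kj}-R_{ik}.$$

Then

$$\langle c^{ij},z\rangle=\varepsilon+R(z,j)-R(i,z)\qquad\text{for all }z\in\Delta. \tag{3}$$

**Theorem 4.2** (Perceptron solver). *Let $T\in[0,1]^{m\times m}$ and $\varepsilon>1/6$ be rational. Start from $w=0$. As long as some pair satisfies $\langle c^{ij},w\rangle\le0$, choose any such pair and update*

$$w\leftarrow(w+c^{ij})^+. \tag{4}$$

*The iteration stops after at most $m(1+\varepsilon)^2/(\varepsilon-1/6)^2$ updates. At that point $z=w/\sum_k w_k$ is a rational strategy with $\rho(z)<\varepsilon$. For fixed $\varepsilon$, the computation takes $O(m^3)$ arithmetic operations and comparisons on rationals of polynomial length.*

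*In particular, $\varepsilon=1/5$ gives assertion (A) with at most $1296m$ updates.*

*Proof.* **Termination.** Consider $w$ after $N\ge1$ updates, made with pairs $(i_1,j_1),\dots,(i_N,j_N)$. Each update has $\langle c^{ij},w\rangle\le0$ and $|c^{ij}_k|\le1+\varepsilon$, so it satisfies

$$\|(w+c^{ij})^+\|^2\le\|w+c^{ij}\|^2\le\|w\|^2+m(1+\varepsilon)^2.$$

Therefore $\|w\|\le(1+\varepsilon)\sqrt{mN}$.

Now put $a=\frac1N\sum_t e_{i_t}$, $b=\frac1N\sum_t e_{j_t}$, and $u=(a+b)/2\in\Delta$. Taking a positive part never lowers a coordinate, so $w\ge\sum_t c^{i_tj_t}$ coordinatewise. By (3) and Lemma 4.1,

$$\|w\|\ge\max_k w_k\ge\langle w,u\rangle\ge N\bigl(\varepsilon+R(u,b)-R(a,u)\bigr)\ge N\Bigl(\varepsilon-\frac16\Bigr).$$

Comparing the two estimates of $\|w\|$ gives the stated bound on $N$.

**Output.** At termination, $\langle c^{ij},w\rangle>0$ for all pairs. The nonnegative vector $w$ is therefore nonzero, and (3) gives

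$$R(i,z)-R(z,j)<\varepsilon\qquad\text{for all }i,j. \tag{5}$$

Averaging over $j$ with weights $z_j$ yields $g(i,z)<\varepsilon$ for every $i$.

**Cost.** Since $\langle c^{ij},w\rangle=\varepsilon\sum_k w_k+(R^{\mathsf T}w)_j-(Rw)_i$, one round takes $O(m^2)$ operations. Let $d$ be the product of the denominators of $\varepsilon$ and the entries of $R$. After $N$ updates, each $w_k$ is an integer multiple of $1/d$ lying in $[0,(1+\varepsilon)N]$. For fixed $\varepsilon$ we have $N=O(m)$, so all numbers have polynomial length. $\square$

**Algorithm 1: Common-Kernel Perceptron.** Given $R$:

1. Set $w=0$.
2. Find $i$ maximizing $(Rw)_i$ and $j$ minimizing $(R^{\mathsf T}w)_j$.
3. If $(Rw)_i-(R^{\mathsf T}w)_j<\frac15\sum_k w_k$, return $w/\sum_k w_k$.
4. Otherwise, replace every $w_k$ by $\max\{0,\;w_k+\frac15+R_{kj}-R_{ik}\}$ and go to step 2.

## 4.3 The limiting constant

This subsection is not needed for (A) or (B). As explained in Section 2.1, the corollary can also be read off from the argument of [2].

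**Corollary 4.3** (Error exactly $1/6$). *For rational $T\in[0,1]^{m\times m}$, one linear program computes a rational $z\in\Delta$ with $\rho(z)\le1/6$ in polynomial time.*

*Proof.* Minimize $s$ subject to $z\in\Delta$ and $R(i,z)-R(z,j)\le s$ for all $i,j$. The optimum is at least $-1$. By (5), it is below every rational $\varepsilon>1/6$, so it is at most $1/6$. Averaging the constraints over $j$ with weights $z_j$ gives $\rho(z)\le s$. $\square$

**Example 4.4** (The iteration needs $\varepsilon>1/6$). Take

$$T=\begin{pmatrix}1&1/2\\1/2&0\end{pmatrix},\qquad R=\begin{pmatrix}2/3&1/2\\1/2&1/3\end{pmatrix}.$$

Both coordinates of $c^{12}$ equal $\varepsilon-1/6$. If $\varepsilon\le1/6$, then $\langle c^{12},w\rangle\le0$ for all $w\ge0$, and the iteration never stops. This limits the present method only.

# 5 The saddle bounds

## 5.1 Two expressions for the deviation gain

**Lemma 5.1** (Gain identities). *For every action $h$ and every $z\in\Delta$,*

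$$3g(h,z)=D(h,z)-T(z,z),\qquad 2g(h,z)=T(h,z)-D\Bigl(z,\frac{e_h+2z}{3}\Bigr). \tag{6}$$

*Proof.* Substitute $D(p,q)=2T(p,q)-T(q,p)$. Each identity becomes $3g(h,z)=2T(h,z)-T(z,h)-T(z,z)$, which is immediate from (1). $\square$

## 5.2 One chain of inequalities

**Theorem 5.2** (Gondauri's one-saddle theorem). *Let $T\in[0,1]^{m\times m}$ be rational. Let $v$ be the value of $D$, and let $x$ and $y$ be any optimal row and column strategies. Then*

$$0\le3\rho(y)\le v\le1-2\rho(x)\le1. \tag{7}$$

*Thus $v\in[0,1]$, $\rho(y)\le v/3$, and $\rho(x)\le(1-v)/2$. The policy that selects $(y,y)$ when $v\le3/5$ and $(x,x)$ otherwise has regret at most $1/5$. It can be executed in polynomial time with rational output.*

*Proof.* Put $z=y$ in the first identity of (6) and $z=x$ in the second. By (2) and $0\le T\le1$,

$$3g(h,y)\le v-0,\qquad 2g(h,x)\le1-v\qquad\text{for every }h.$$

Since regrets are nonnegative, this proves (7). Hence $v\le3/5$ forces $\rho(y)\le1/5$, and $v>3/5$ forces $\rho(x)<1/5$. Linear programming supplies rational $x,y,v$ in polynomial time. $\square$

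*Remark* 5.3 (Why an exact solver remains in (B)). As observed in [1], every $A\in[0,1]^{m\times m}$ occurs as $D$: take $T=(2A+A^{\mathsf T})/3$. Computing the triple $x,y,v$ named in (B) is therefore the general problem of solving a square matrix game exactly. Theorem 4.2 shows that (A) can be reached without solving that problem.

# 6 Limitations and open problems

First, the constants refer to the scale (1) and do not improve the known guarantees for general symmetric games. Second, we make no claim about well-supported equilibria. Third, Algorithm 1 guarantees a uniform error, while the value-dependent bounds in (7) belong to the exact saddle strategies. Fourth, the update bound in Theorem 4.2 diverges as $\varepsilon$ decreases to $1/6$.

**Open Problem 6.1** (The limiting constant without linear programming). Can regret at most $1/6$ be reached on the class (1) in strongly polynomial time?

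**Open Problem 6.2** (Beyond the midpoint bound). Is there a comparably elementary algorithm for this class with a fixed error below $1/6$? By Example 4.4, it cannot rely on the stopping condition (5) alone.

# 7 Conclusion

The polynomial-time $1/5$ guarantee for common-kernel games follows from the fact that self-payoffs lie in an interval of length $1/3$. Midpoint cancellation turns this into a margin of $1/30$, and the perceptron turns the margin into an algorithm with at most $1296m$ updates. The auxiliary saddle point is needed only for the statements about that saddle point, and these reduce to the two identities (6).
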